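# Doubly-Competitive Distribution Estimation with Optimal Instance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive distribution estimator is judged against a genie with prior knowledge of the distribution. Hao and Orlitsky (2019) showed that the excess KL loss over the best natural genie can be kept to $\tilde{\mathcal O}(D_\Phi/n)$ with high probability, where $D_\Phi$ counts the distinct multiplicities in a sample of size $n$. We sharpen this bound to
$$\frac{D_\Phi}{2n}+\tilde{\mathcal O}\Big(\frac{\sqrt{D_\Phi}}{n}\Big)$$
for every distribution, and prove that both the constant $1/2$ and the square root are optimal. The same estimator comes within $\tilde{\mathcal O}(B/n)$ of a genie that knows the probability multiset, where $B$ counts the distinct values of $\lfloor\sqrt{np_x}\rfloor$. This dependence on $B$ is optimal up to logarithmic factors, and it improves the known rates for uniform, few-valued, and power-law distributions by powers of $n$. The estimator is explicit and runs in near-linear time. Its guarantees hold for a fixed sample size and do not depend on the alphabet size.

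## 1. Introduction

The difficulty of learning a distribution over a large alphabet varies greatly from one distribution to another. We ask how precisely a guarantee can follow this variation. We first fix the setting and review what is known.

### 1.1. Distribution Estimation

Let $\Delta_k$ be the set of distributions on $[k]$, and let $X^n$ be $n$ independent draws from an unknown $p\in\Delta_k$. An estimator $\hat q$ maps the sample to $\Delta_k$. Its loss is the KL divergence $D(p\|\hat q(X^n))$, and its risk $r_n(p,\hat q)$ is the expected loss. Logarithms are natural, and $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\log n$.

### 1.2. Previous Works

**Min-max.** For fixed $k$ and growing $n$, the smallest worst-case risk is $(1+o(1))(k-1)/(2n)$ (Braess & Sauer, 2004). Mourtada (2026) gives high-probability bounds that adapt to effective support sizes. Such quantities can be of order $n$ when the alphabet is large.

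**Competitive.** Orlitsky and Suresh (2015) considered two genies. The first knows $p$ but must be *natural*: symbols with equal counts receive equal estimates. The worst-case excess risk over it is $\min\{k,\sqrt n\}/n$ up to logarithmic factors (see also Acharya et al., 2013). The second knows $p$ up to relabeling. Against it, Han, Niles-Weed, Shen, and Wu (2025) obtained the near-optimal worst-case bound $\mathcal O(\min\{k/n,n^{-2/3}\}\log^{14}(nk))$ under Poisson sampling.

**Doubly competitive.** Falahatgar et al. (2017) proved competitive rates that adapt to power laws. Hao and Orlitsky (2019) treated all distributions with their bound $\tilde{\mathcal O}(D_\Phi/n)$, and deduced the bound $\tilde{\mathcal O}(\mathbb E[D_\Phi]/n)$ against the second genie. They later showed that the first bound is tight up to logarithmic factors (Hao & Orlitsky, 2020).

**Drawbacks.** These results leave a polylogarithmic gap in the leading term, however large $D_\Phi$ is. Moreover, $D_\Phi$ can overstate the difficulty polynomially. For uniform distributions it yields the rate $n^{-2/3}$, whereas we will obtain $\tilde{\mathcal O}(1/n)$.

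## 2. New Results

We address both drawbacks with one estimator.

### 2.1. Definitions

**General notation.** Let $N_x$ be the multiplicity of $x$ in the sample, and let $\Phi_\mu$ be the number of symbols of multiplicity $\mu$. Define
$$D_\Phi:=|\{\mu\ge1:\Phi_\mu>0\}|,\qquad B_n(p):=\big|\{\lfloor\sqrt{np_x}\rfloor:x\in[k]\}\big|.$$

**Excess loss.** Let $\tilde\ell_{X^n}(p,\hat q)$ be the loss of $\hat q$ minus the least loss of any natural estimate for the same $p$ and sample. Its expectation is the excess risk $\tilde r_n(p,\hat q)$.

**Multiset excess risk.** Writing $\langle p\rangle$ for the set of relabelings of $p$, let
$$\dot r_n(p,\hat q):=r_n(p,\hat q)-\min_{\hat q'}\max_{p'\in\langle p\rangle}r_n(p',\hat q'),$$
where the minimum is over all estimators.

Throughout, $n$ exceeds an absolute constant.

### 2.2. Main Results

Section 5 defines a natural estimator $\hat p$ with the following guarantees, where $C$ is an absolute constant.

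**Theorem 1.** *For every $k$ and $p\in\Delta_k$, with probability at least $1-n^{-8}$,*
$$\tilde\ell_{X^n}(p,\hat p)\le\frac{D_\Phi}{2n}+C\,\frac{\sqrt{D_\Phi}\,\log^{13}n}{n}.$$

Since $D_\Phi\ge1$, this implies the bound $\tilde{\mathcal O}(D_\Phi/n)$. Once $D_\Phi\gg\log^{26}n$, it reads $(1+o(1))D_\Phi/(2n)$. This is the classical min-max formula with the observable $D_\Phi$ in place of the alphabet size.

**Theorem 2.** *For every $k$ and $p\in\Delta_k$,*
$$\dot r_n(p,\hat p)\le C\,\frac{B_n(p)\log^{13}n}{n}.$$

**Global competitiveness.** Section 3 gives lower bounds for both theorems. It also shows that $B_n(p)=\mathcal O(\mathbb E[D_\Phi])$ always holds.

**Local competitiveness.** Section 4 shows that replacing $\mathbb E[D_\Phi]$ by $B_n(p)$ gains a power of $n$ on standard families.

*Example:* For a power law with exponent $2$, the rates of Hao and Orlitsky (2019) and of Han et al. (2025) are both $n^{-2/3}$. Theorem 2 gives $n^{-3/4}$, up to logarithmic factors.

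**Outline.** The estimator appears in Section 5. Appendices A–C prove Theorem 1, Appendix D proves Theorem 2, and Appendix E proves the lower bounds.

## 3. Global Competitiveness

The excess loss of $\hat p$ is always $\mathcal O(\log n)$ (Appendix A), so we may take expectations in Theorem 1. The natural genie's risk is constant on $\langle p\rangle$, so we may also subtract it from both risks in Theorem 2. This gives two bounds.

**Corollary 1.** *For every $p$,*
$$\tilde r_n(p,\hat p)\le\frac{\mathbb E[D_\Phi]}{2n}+\tilde{\mathcal O}\Big(\frac{\sqrt{\mathbb E[D_\Phi]}}n\Big),\qquad
\tilde r_n(p,\hat p)\le\min_{\hat q}\max_{p'\in\langle p\rangle}\tilde r_n(p',\hat q)+\tilde{\mathcal O}\Big(\frac{B_n(p)}n\Big).$$

Thus on every distribution, all but $\tilde{\mathcal O}(B_n(p)/n)$ of our excess risk would also be incurred by an estimator designed for that multiset.

**Comparison with earlier bounds.** By the next lemma, Theorem 2 contains both earlier bounds against the multiset genie, up to powers of $\log n$.

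**Lemma 1.** $B_n(p)\le\min\{k,\ 2n^{1/3}+1,\ 14\,\mathbb E[D_\Phi]\}$.

*Proof.* The first bound is immediate. The second holds because at most $n^{1/3}$ symbols have $np_x\ge n^{2/3}$. For the third, choose one symbol for each value of $\lfloor\sqrt{np_x}\rfloor$. Since $\mathbb E(\sqrt{N_x}-\sqrt{np_x})^2\le1$, each chosen symbol satisfies $|\sqrt{N_x}-\sqrt{np_x}|\le2$ with probability at least $3/4$. At most five chosen symbols that satisfy this inequality share a multiplicity. Hence $\frac34B_n(p)\le5(\mathbb E[D_\Phi]+1)\le10\,\mathbb E[D_\Phi]$. ∎

**Optimality.** The following bounds apply to every estimator $\hat q$, natural or not.

**Theorem 3.** *There are absolute constants $c_0,k_0>0$ such that:*

*(a) If $k_0\le k\le\sqrt n$, then for some $p\in\Delta_k$, with probability at least $c_0$,*
$$D_\Phi\ge\frac k4\quad\text{and}\quad\tilde\ell_{X^n}(p,\hat q)\ge\frac{D_\Phi}{2n}+c_0\frac{\sqrt{D_\Phi}}n.$$

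*(b) If $k=J+1$ with $1\le J^3\le n/(8\log^2n)$, then some $p\in\Delta_k$ satisfies $B_n(p)=k$ and $\dot r_n(p,\hat q)\ge c_0B_n(p)/n$. Moreover, $p_x\le4J^2(\log^2n)/n$ for all $x\ge2$.*

Since $D_\Phi\le\sqrt{2n}$, part (a) covers every possible order of $D_\Phi$.

## 4. Local Competitiveness

### 4.1. T-Value Distributions

If the positive probabilities of $p$ take at most $T$ values, then $B_n(p)\le T+1$.

**Corollary 2.** *Every such $p$ satisfies $\dot r_n(p,\hat p)=\tilde{\mathcal O}(T/n)$. If $p$ is uniform on a subset of $[k]$, then also $\tilde r_n(p,\hat p)=\tilde{\mathcal O}(1/n)$.*

For the second claim, note that the best natural estimate of a uniform distribution is determined by the sample and the support size. The multiset genie can compute it, so $\tilde r_n\le\dot r_n$. The corresponding bounds of Hao and Orlitsky (2019) are $\tilde{\mathcal O}(\min\{(T/n)^{2/3},n^{-1/2}\})$ and $\tilde{\mathcal O}(n^{-2/3})$.

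### 4.2. Power-Law Distributions

**Corollary 3.** *Fix $\alpha,c\ge1$. If $p_x\le cx^{-\alpha}$ under some ordering of the symbols, then*
$$\dot r_n(p,\hat p)=\tilde{\mathcal O}_c\big(n^{-\frac{\alpha+1}{\alpha+2}}\big).$$
*No estimator achieves a better exponent over this class uniformly in $k$.*

*Proof.* Counting the first $J$ symbols separately gives $B_n(p)\le J+1+\sqrt{cnJ^{-\alpha}}$. Take $J=\lceil n^{1/(\alpha+2)}\rceil$. For the lower bound, apply Theorem 3(b) with $J=\lfloor\frac12(n/\log^2n)^{1/(\alpha+2)}\rfloor$, for which $4J^2(\log^2n)/n\le(J+1)^{-\alpha}$. ∎

For every $\alpha>1$, the exponent exceeds both earlier exponents, $\alpha/(\alpha+1)$ and $2/3$.

## 5. The Estimator

**Intuition.** An ideal form of the rule of Good (1953) and Robbins (1956) gives a symbol seen $\mu$ times the weight $(\mu+1)\mathbb E[\Phi_{\mu+1}]/\mathbb E[\Phi_\mu]$. Like Acharya et al. (2013) and Hao and Orlitsky (2019), we estimate this ratio by smoothing. Our kernel comes from iterated "twicing" (Tukey, 1977), and it learns a whole block of ratios at polylogarithmic total cost.

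Paying this cost in every block would spoil Theorem 1. We therefore use block thresholding (Hall et al., 1998), keeping the weight $\mu+1$ unless the data clearly favor the ratio. The key identity, Lemma 7, shows that the ideal rule stays below $D_\Phi/(2n)$ by a margin that pays for almost all of the learning.

**Details.** Set
$$L=\log n,\quad\mu_0=\lceil L^4\rceil,\quad R=\lceil L\rceil,\quad\tau=L^{10},$$
and always write $\nu=\mu+1$. For $\mu<\mu_0$ with $\Phi_\mu>0$, let $g_\mu=\nu(\Phi_{\mu+1}+1)/\Phi_\mu$.

Divide the integers from $\mu_0$ onward into consecutive blocks $W=[a,a+h)$ with $h=\lfloor\sqrt a/L^2\rfloor$. In each block:

1. Let $A$ be the probability mass function of $U_1+U_2-U_3-U_4$, where the $U_i$ are independent and uniform on $[h]$. With $\delta$ the unit mass at zero and $*$ denoting convolution, let $K=\delta-(\delta-A)^{*R}$.
2. For $a\le\mu\le a+h$, compute $\hat f_\mu=\sum_jK(j)\Phi_{\mu-j}$.
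3. For $\mu\in W$, let $\hat\theta_\mu$ be $\nu\hat f_{\mu+1}/\hat f_\mu$ clipped to $[\nu-3L\sqrt\nu,\ \nu+3L\sqrt\nu]$. If $\hat f_\mu=0$, let $\hat\theta_\mu=\nu$.
4. The block *passes* if $\hat I_W:=\sum_{\mu\in W}\Phi_\mu(\hat\theta_\mu-\nu)^2/\nu\ge\tau$. If it passes, set $g_\mu=\hat\theta_\mu$ on $W$. Otherwise set $g_\mu=\nu$.

The estimate is
$$\hat p_x=\frac{g_{N_x}}{\sum_yg_{N_y}}.$$
Only blocks containing an observed multiplicity need processing. Each takes $\tilde{\mathcal O}(\sqrt a)$ arithmetic operations by fast convolution, so the total is $\tilde{\mathcal O}(n)$.

## 6. Future Directions

The logarithmic powers in our thresholds and remainders are large, and we make no claim about performance at practical sample sizes. The optimal powers remain open. They matter most when $D_\Phi$ is polylogarithmic, where Theorem 1 gives only $\tilde{\mathcal O}(1/n)$, as the earlier bound does.

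## Appendix A. Preliminaries

The symbols $\lesssim$ and $\asymp$ hide absolute constants. A quantity is *negligible* if it is $O(n^{-s})$ for every fixed $s$, uniformly in $k$ and $p$. We write $\varepsilon=\nu^{-1/2}$, use $\Delta$ for the forward difference, and drop the subscript $\mu$ when it is clear.

**Reduction.** Let $d(u,w)=u\log(u/w)-u+w$. Then
$$(\sqrt u-\sqrt w)^2\le d(u,w)\le\frac{(u-w)^2}{w},$$
and $d(u,w)=(1+O(|u-w|/w))\frac{(u-w)^2}{2w}$ when $|u-w|\le w/2$.

Put $\lambda_x=np_x$, $S_\mu=\sum_{x:N_x=\mu}\lambda_x$, and $T_\mu=\Phi_\mu g_\mu$. The best natural estimate gives $S_\mu/(n\Phi_\mu)$ to each symbol of multiplicity $\mu$. Summing over $\mu$ with $\Phi_\mu>0$,
$$n\tilde\ell_{X^n}(p,\hat p)=\sum_\mu S_\mu\log\frac{S_\mu}{T_\mu}+n\log\frac{\sum_\mu T_\mu}n\le\sum_\mu d(S_\mu,T_\mu).\tag{1}$$
For samples of size $n$, we have $T_\mu\ge1$ and $\sum T_\mu\lesssim n$. Both sides of (1) are therefore always $O(nL)$.

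**Poisson sampling.** In Appendices A–C, the counts are independent with $N_x\sim\mathrm{Poi}(\lambda_x)$. *With high probability* (w.h.p.) means with probability $1-O(n^{-10})$, simultaneously over all blocks. Conditioning on $\sum_xN_x=n$, an event of probability at least $1/(e\sqrt n)$, recovers fixed-size sampling. Each w.h.p. statement thus holds for fixed $n$ with probability at least $1-n^{-9}$.

We apply Bernstein's inequality $O(n)$ times in the following form. Take a sum of independent terms bounded in absolute value by $b$, with variance at most $V$. With probability at least $1-n^{-15}$, it is within $O(\sqrt{VL}+bL)$ of its mean. If the terms are nonnegative, the square roots of the sum and of its mean differ by $O(\sqrt{bL})$.

**The ideal rule.** Let $q_{x\mu}=\Pr(N_x=\mu)$. Stirling's formula gives
$$q_{x\mu}\le\varepsilon\exp\big(-(\sqrt\mu-\sqrt{\lambda_x})^2\big).\tag{2}$$
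Define
$$f_\mu=\sum_xq_{x\mu},\quad\theta_\mu=\frac{\nu f_{\mu+1}}{f_\mu},\quad m_\mu=\frac{\theta_\mu-\nu}{\sqrt\nu},\quad v_\mu=\theta_{\mu+1}-\theta_\mu,\quad\varphi_\mu=1-e^{-f_\mu}.$$
Under the weights $q_{x\mu}/f_\mu$, the rate $\lambda_x$ has mean $\theta_\mu\le n$ and variance $\theta_\mu v_\mu$.

**Localization.** We consider only blocks with $a\le2n$. Let $W^+=\{\mu:|\mu-a|\le3Rh\}$. A symbol is *near* $W$ if $|\lambda_x-a|\le L\sqrt a$, and *far* otherwise. The block and its multiplicities are *active* if $f_a\ge n^{-15}$.

**Lemma 2.** *On $W^+$, far symbols contribute negligibly to $f_\mu$. If $W$ is inactive, then $f_\mu\lesssim n^{-15}$ on $W^+$. If $W$ is active, then $f_\mu\asymp f_a$ and $|\Delta^if|\lesssim f_ah^{-i}$ on $W^+$ for $i\le2$. In the active case, for $\mu\in W$ and near $x$,*
$$|m_\mu|\le2L,\qquad0\le v_\mu\lesssim L^2,\qquad|\lambda_x-\theta_\mu|\le3L\sqrt\nu.$$

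*Proof.* A far symbol has $|\sqrt{\lambda_x}-\sqrt a|\ge L/3$, while $|\sqrt{\mu-1}-\sqrt a|\le1$ on $W^+$. By $q_{x\mu}\le\lambda_xq_{x,\mu-1}$ and (2), far symbols contribute at most $ne^{-(L/3-1)^2}$.

For a near symbol, $q_{x,\mu+1}/q_{x\mu}=\lambda_x/\nu=1+O(L/\sqrt a)$. Since $|W^+|\lesssim\sqrt a/L$, we get $q_{x\mu}\asymp q_{xa}$. Also,
$$\frac{\Delta q_{x\mu}}{q_{x\mu}}=\frac{\lambda_x}\nu-1=O(h^{-1}),\qquad\frac{\Delta^2q_{x\mu}}{q_{x\mu}}=\Big(\frac{\lambda_x}\nu-1\Big)^2-\frac{\lambda_x^2}{\nu^2(\nu+1)}=O(h^{-2}).$$
Summing over $x$ gives the claims about $f$. In an active block, the weights $q_{x\mu}/f_\mu$ put negligible mass on rates outside $a\pm L\sqrt a$, which gives the remaining claims. ∎

Consequently, the following event holds w.h.p.:

> $\mathcal E$: every symbol with $N_x\ge\mu_0$ has its count in an active block and is near that block.

On $\mathcal E$, we may omit far symbols from sums over a block. All summands below are polynomially bounded in $n$, so this changes their means negligibly. We do so without comment when applying Bernstein's inequality.

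Let $\bar D=\sum_{\mu\text{ active}}\varphi_\mu$. Numbers $u_\mu\in[0,1]$ satisfy $\sum u_\mu\varepsilon\le\int_0^{\sum u_\mu}t^{-1/2}dt$. Hence
$$\sum_{\mu\text{ active}}\varphi_\mu\varepsilon\le2\sqrt{\bar D},\qquad\sum_{\mu\ge1:\Phi_\mu>0}\varepsilon\le2\sqrt{D_\Phi}.\tag{3}$$

Let $D'\le D_\Phi$ count the active $\mu$ with $\Phi_\mu>0$. Since $\varphi_\mu\le\Pr(\Phi_\mu>0)\le\min\{1,f_\mu\}\le2\varphi_\mu$, we have $\bar D\le\mathbb ED'\le2\bar D$. When balls are placed independently, the indicators of nonempty bins are negatively associated and obey Chernoff bounds (Dubhashi & Ranjan, 1998). Therefore
$$\sqrt{\bar D}\le\sqrt{D_\Phi}+O(\sqrt L)\ \text{ w.h.p.},\qquad\|D'\|_s\lesssim\bar D+s\quad(s\ge1).\tag{4}$$

**Lemma 3.** *W.h.p., $\sum_{\mu<\mu_0:\Phi_\mu>0}d(S_\mu,T_\mu)\lesssim L^{10}$.*

*Proof.* By (2), we may ignore the at most $n$ symbols with $\lambda_x>4\mu_0$. Both $S_\mu$ and $\nu\Phi_{\mu+1}$ then have independent terms in $[0,4\mu_0]$, and both have mean $\nu f_{\mu+1}$ up to a negligible error. Thus $(\sqrt{S_\mu}-\sqrt{T_\mu})^2\lesssim\mu_0L$.

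If $S\le4T$, then $d(S,T)\le9(\sqrt S-\sqrt T)^2$. Otherwise, $d(S,T)\le SL\le4L(\sqrt S-\sqrt T)^2$, because $S\le n$ and $T\ge1$. The total is $O(\mu_0^2L^2)$. ∎

## Appendix B. The Cost of Learning the Ideal Rule

In this appendix, all blocks and multiplicities are active. Let
$$F=\sum_{\mu\in W}f_\mu\asymp hf_a,\qquad I_W=\sum_{\mu\in W}f_\mu m_\mu^2\le4L^2F.$$
The cost of using positive weights $u$ in place of $\theta$ on $W$ is
$$\begin{aligned}C_W(u)&:=\sum_{\mu\in W}\big[d(S_\mu,\Phi_\mu u_\mu)-d(S_\mu,\Phi_\mu\theta_\mu)\big]\\&=\sum_{\mu\in W}\Big[\Phi_\mu d(\theta_\mu,u_\mu)+(S_\mu-\Phi_\mu\theta_\mu)\log\frac{\theta_\mu}{u_\mu}\Big],\end{aligned}\tag{5}$$
where $d(0,0)=0$.

**Lemma 4.** *W.h.p., every block with $F\ge L^7$ satisfies*
$$\sum_{\mu\in W}\Phi_\mu\frac{(\hat\theta_\mu-\theta_\mu)^2}\nu\lesssim L^8,\qquad C_W(\hat\theta)\lesssim L^8.$$

*Proof.* **Kernel.** On $[-\pi,\pi]$, the Fourier transform of $A$ is
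$$\widehat A(t)=\Big(\frac{\sin(ht/2)}{h\sin(t/2)}\Big)^4.$$
It satisfies $0\le\widehat A\le\min\{1,(\pi/(ht))^4\}$ and $1-\widehat A\le h^2t^2$. Since $0\le\widehat K=1-(1-\widehat A)^R\le R\widehat A$, Fourier inversion gives
$$\|\Delta^iK\|_\infty\lesssim Lh^{-i-1}\qquad(i=0,1,2).$$
The support of $K$ lies in $|j|\le2R(h-1)$.

**Bias.** For near $x$, we have $\lambda_x\ge a/2\ge h^2L^4/2$. Hence
$$\|K*q_{x\cdot}-q_{x\cdot}\|_\infty\le\sup_{|t|\le\pi}(1-\widehat A(t))^Re^{-\lambda_x(1-\cos t)}\le\max\{L^{-2L},e^{-L^2/10}\}.$$
Here we split at $|ht|=1/L$ and used $1-\cos t\ge t^2/5$. There are at most $n$ near symbols, and far symbols contribute negligibly. So $\mathbb E\hat f_\mu-f_\mu$ is negligible.

**Fluctuations.** The sum $\Delta^i\hat f_\mu=\sum_x(\Delta^iK)(\mu-N_x)$ has independent terms. A term vanishes unless $N_x\in W^+$, and $\sum_{W^+}f_\mu\lesssim LF$. By Bernstein's inequality, on $[a,a+h]$,
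$$|\Delta^i(\hat f-f)|\lesssim L^2\sqrt F\,h^{-i-1}\qquad(i=0,1,2).$$
By Lemma 2 and the product rule, $\rho=(\hat f-f)/f$ satisfies $|\Delta^i\rho|\lesssim L^2h^{-i}/\sqrt F$. In particular $\rho=o(1)$. Taylor's formula gives the same bounds for $\gamma=\log(1+\rho)$:
$$|\Delta^i\gamma|\lesssim L^2h^{-i}/\sqrt F\qquad(i=0,1,2).\tag{6}$$

The unclipped ratio equals $\theta_\mu e^{\Delta\gamma_\mu}$. It differs from $\theta_\mu$ by $O(L^4\sqrt{a/F})=o(L\sqrt a)$, so clipping has no effect. Since $\sum_W\Phi_\mu\lesssim F$ w.h.p., the first claim follows. It also bounds the first part of (5) by $O(L^8)$.

For the second part, Bernstein's inequality bounds every partial sum of $S_\mu-\Phi_\mu\theta_\mu$ over $W$ by $O(L^{3/2}\sqrt{aF})$. Summation by parts and (6) give
$$\Big|\sum_W(S_\mu-\Phi_\mu\theta_\mu)\Delta\gamma_\mu\Big|\lesssim L^{3/2}\sqrt{aF}\,\big(\max|\Delta\gamma|+h\max|\Delta^2\gamma|\big)\lesssim L^{11/2}.\qquad∎$$

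**Lemma 5.** *W.h.p., every block satisfies $\sum_{\mu\in W}\Phi_\mu(g_\mu-\theta_\mu)^2/\nu\lesssim\tau$, and*
$$\sum_WC_W(g)\le\frac12\sum_\mu e^{-f_\mu}f_\mu m_\mu^2+O\big(L^{12}\sqrt{\bar D+1}\big).$$

*Proof.* **The test.** The square roots of $\hat I_W$, $\sum_W\Phi_\mu m_\mu^2$, and $I_W$ differ by $o(\sqrt\tau)$. For $F\ge L^7$, this follows from Lemma 4, the triangle inequality, and Bernstein's inequality. For $F<L^7$, all three quantities are $O(L^9)$.

So blocks with $I_W\ge2\tau$ pass. Blocks that pass have $I_W\ge\tau/2$, and hence $F\ge L^7$. Blocks that fail have $\sum_W\Phi_\mu m_\mu^2\lesssim\tau$. With Lemma 4, this proves the first claim.

**The default weights.** Write $C_W^0$ for the cost of the weights $u_\mu=\mu+1$. In (5), a near symbol with count $\mu$ contributes $O(L|m_\mu|)$ to this cost. For any fixed family of blocks, Bernstein's inequality therefore gives
$$\sum_WC_W^0=\sum_W\Big(\frac12+O\Big(\frac L{\sqrt a}\Big)\Big)I_W+O\Big(L^{3/2}\sqrt{\textstyle\sum_WI_W}+L^3\Big).\tag{7}$$
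Apply this to each single block. If the block passes, then $C_W^0\ge\tau/6\ge C_W(\hat\theta)$. Thus $C_W(g)\le C_W^0$ for every block.

**Summing the costs.** Let $I_W^*=\min\{I_W,2\tau\}$, so that $I_W^*\lesssim\tau\min\{1,F\}\lesssim\tau\sum_W\varphi_\mu$. A block with $I_W\ge2\tau$ costs $O(L^8)$, which is at most $I_W^*/2$. The remaining blocks form a nonrandom family, to which we apply (7). Using (3),
$$\sum_WC_W(g)\le\frac12\sum_WI_W^*+O\big(L^{11}\sqrt{\bar D+1}\big).$$
Finally, let $\varphi^*=\max_W\varphi_\mu$. Lemma 2 gives $\varphi^*\lesssim h^{-1}\sum_W\varphi_\mu\lesssim L^2\sum_W\varphi_\mu\varepsilon$. Hence
$$I_W^*\le(1-\varphi^*)I_W+2\tau\varphi^*\le\sum_{\mu\in W}e^{-f_\mu}f_\mu m_\mu^2+O(L^{12})\sum_{\mu\in W}\varphi_\mu\varepsilon.$$
Summing over blocks and applying (3) completes the proof. ∎

## Appendix C. The Loss of the Ideal Rule and Proof of Theorem 1

**Lemma 6.** *W.h.p., with sums over active $\mu$,*
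$$\sum_\mu d(S_\mu,\Phi_\mu\theta_\mu)\le\frac12\sum_\mu\varphi_\mu v_\mu+O\big(L^5\sqrt{\bar D+1}+L^4\sqrt{D_\Phi}\big).$$

*Proof.* Let $\xi_{x\mu}=(\lambda_x-\theta_\mu)/\sqrt{\theta_\mu}$ if $x$ is near the block of $\mu$, and let $\xi_{x\mu}=0$ otherwise. Then $|\xi_{x\mu}|\lesssim L$, the sum $\sum_xq_{x\mu}\xi_{x\mu}$ is negligible, and $\sum_xq_{x\mu}\xi_{x\mu}^2\le f_\mu v_\mu$. Define
$$Y_\mu=\sum_{x:N_x=\mu}\xi_{x\mu},\qquad Z_\mu=\frac{Y_\mu^2}{\Phi_\mu},\qquad Z=\sum_\mu\min\{Z_\mu,L^4\},$$
with $Z_\mu=0$ when $\Phi_\mu=0$.

W.h.p., every $Z_\mu$ is $O(L^3)$. Indeed, if $f_\mu$ exceeds a large constant times $L$, then $\Phi_\mu\ge f_\mu/2$ and $Y_\mu^2\lesssim L^3f_\mu$. Otherwise $\Phi_\mu\lesssim L$ and $Z_\mu\lesssim L^2\Phi_\mu$.

On $\mathcal E$, we have $d(S_\mu,\Phi_\mu\theta_\mu)=(\frac12+O(L\varepsilon))Z_\mu$. By (3), the left side of the lemma is at most $Z/2+O(L^4\sqrt{D_\Phi})$. It remains to bound $Z$.

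**Mean.** Fix $\mu$. We have
$$\mathbb EZ_\mu=\int_0^1t^{-1}\,\mathbb E[t^{\Phi_\mu}Y_\mu^2]\,dt,\qquad\mathbb E\,t^{\Phi_\mu}\le e^{-f(1-t)}.$$
Tilt the law by $t^{\Phi_\mu}$. The events $\{N_x=\mu\}$ remain independent, and by (2) their probabilities become
$$\frac{tq_{x\mu}}{1-(1-t)q_{x\mu}}=tq_{x\mu}\big(1+O(\varepsilon(1-t))\big).$$
Under this law, $Y_\mu$ has variance at most $(1+O(\varepsilon))tfv$. Its mean is $O(t(1-t)\varepsilon Lf)$ plus $t$ times a negligible quantity. Up to a negligible term,
$$\mathbb EZ_\mu\le\int_0^1e^{-fu}\big[(1+O(\varepsilon))fv+O(\varepsilon^2L^2f^2u^2)\big]du\le\varphi v+O(L^2\varepsilon\varphi).$$
By (3), $\mathbb EZ\le\sum\varphi_\mu v_\mu+O(L^2\sqrt{\bar D+1})$.

**Concentration.** Let $Z^{(x)}$ be $Z$ with $N_x$ independently resampled, and put $V=\sum_x\mathbb E[(Z-Z^{(x)})^2\mid N]$. For any function of independent variables and any $s\ge2$, Boucheron et al. (2005, Theorem 2) give
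$$\|(Z-\mathbb EZ)_+\|_s\le\sqrt{3s\|V\|_{s/2}}.$$

Suppose a symbol joins $j$ others at multiplicity $\mu$. This multiplies $\sqrt{Z_\mu}$ by $\sqrt{j/(j+1)}$ and then shifts it by $O(L/\sqrt{j+1})$. So $\min\{\sqrt{Z_\mu},L^2\}$ changes by $O(L^2/\sqrt{j+1})$, and its square changes by $O(L^4/\sqrt{j+1})$. Resampling removes a symbol from one multiplicity and adds it to another. Therefore
$$V\lesssim L^8\Big(D'+\sum_\mu\frac{f_\mu}{\Phi_\mu+1}\Big).$$

We have $\|f_\mu/(\Phi_\mu+1)\|_s\lesssim s\varphi_\mu$. This is immediate for $f\le1$. For $f>1$, the Chernoff bound shows that the $s$-th moment is at most $2^s+f^se^{-f/8}\le2^s+(8s)^s$.

Take $s=10L$. By (4), $\|V\|_{s/2}\lesssim L^9(\bar D+1)$. Markov's inequality gives $Z-\mathbb EZ\lesssim L^5\sqrt{\bar D+1}$ with probability at least $1-n^{-10}$. ∎

The next lemma is a discrete, occupancy-weighted analogue of Brown's (1971) identity relating Bayes risk and Fisher information.

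**Lemma 7.** $\displaystyle\sum_{\mu\text{ active}}\big(\varphi_\mu v_\mu+e^{-f_\mu}f_\mu m_\mu^2\big)=\bar D+O\big(L^3\sqrt{\bar D+1}\big)$.

*Proof.* Let $b_\mu=\theta_\mu-\mu-1$ and $H_\mu=\varphi_\mu b_\mu$. Since $v_\mu=1+\Delta b_\mu$,
$$\varphi_\mu v_\mu+b_{\mu+1}\Delta\varphi_\mu=\varphi_\mu+\Delta H_\mu.$$
For active $\mu$, the identity $f_{\mu+1}=f(1+\varepsilon m)$ and Lemma 2 give
$$\Delta\varphi_\mu=e^{-f}f\varepsilon m+O(L^2\varepsilon^2\varphi),\qquad b_{\mu+1}=m/\varepsilon+O(L^2).$$
Here we used $f^2e^{-f/2}\lesssim\varphi$. Since $fe^{-f}\le\varphi$, multiplying gives
$$b_{\mu+1}\Delta\varphi_\mu=e^{-f}fm^2+O(L^3\varepsilon\varphi).$$
By (3), these errors sum to $O(L^3\sqrt{\bar D})$.

For inactive $\mu$, both $H_\mu$ and $H_{\mu+1}$ are $O(n^{-14})$. The block containing $2n$ is inactive, because every symbol is far from it. The sum of $\Delta H_\mu$ over active $\mu$ therefore telescopes to $-H_{\mu_0}+o(1)=O(L^3)$. ∎

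**Proof of Theorem 1.** On $\mathcal E$, the right side of (1) is the sum of the small-multiplicity terms in Lemma 3, the costs $C_W(g)$ in Lemma 5, and the loss in Lemma 6. By Lemma 7, their main terms add up to $\bar D/2$. Thus w.h.p.
$$n\tilde\ell_{X^n}(p,\hat p)\le\frac{\bar D}2+O\big(L^{12}\sqrt{\bar D+1}+L^4\sqrt{D_\Phi}\big).$$
Pass to fixed $n$, where $D_\Phi\ge1$. By (4), the right side is at most $D_\Phi/2+O(L^{13}\sqrt{D_\Phi})$. ∎

## Appendix D. Proof of Theorem 2

Following Han et al. (2025), we compare the multiset genie with the ideal rule through auxiliary noisy observations, and handle small counts through the natural genie. The next lemma is a variant of the permanent bound of Han and Niles-Weed (2024), proved by their method. See also Liang and Han (2025, Theorem 1.7).

**Lemma 8.** *Let $P_1,\dots,P_\kappa$ be distributions on a countable set. Let $P$ be the law of one independent draw from each, listed in uniformly random order, and let $Q=(\frac1\kappa\sum_jP_j)^{\otimes\kappa}$. Then*
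$$\log\big(1+\chi^2(P\|Q)\big)\le1+\log(\kappa+1)\sum_y\max_jP_j(y).$$

*Proof.* The matrix $\Gamma_{ij}=\sum_yP_i(y)P_j(y)/\sum_lP_l(y)$ is positive semidefinite and doubly stochastic. Its eigenvalues $\eta_i$ lie in $[0,1]$, and its trace is at most $\sum_y\max_jP_j(y)$. Expanding the squared likelihood ratio gives $1+\chi^2=\kappa^\kappa\operatorname{per}(\Gamma)/\kappa!$.

Let $w$ be a circular complex Gaussian vector with covariance $\Gamma$. Wick's formula gives $\operatorname{per}(\Gamma)=\mathbb E\prod_i|w_i|^2$. By the AM–GM inequality, with $s=\kappa/(\kappa+1)$,
$$1+\chi^2\le\frac{\mathbb E\|w\|^{2\kappa}}{\kappa!}\le s^{-\kappa}\,\mathbb Ee^{s\|w\|^2}\le e\prod_i(1-s\eta_i)^{-1}.$$
By convexity, $-\log(1-s\eta_i)\le\eta_i\log(\kappa+1)$. ∎

**Step 1: a Bayesian reduction.** Write $B=B_n(p)$. Let $\Lambda_x=\lambda_{\sigma(x)}$ for a uniformly random permutation $\sigma$, and draw $n$ samples from $\Lambda/n$. Unmarked expectations refer to this fixed-size model. Relabeling does not affect $f$, $\theta$, or the active blocks.

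Put $\bar\lambda_x=\mathbb E[\Lambda_x\mid N]$. The Bayes estimate is $\bar\lambda/n$, and its Bayes risk is at most the min-max risk over $\langle p\rangle$. The risk of $\hat p$ is constant on $\langle p\rangle$. So, as in (1),
$$n\dot r_n(p,\hat p)\le n\,\mathbb ED(\bar\lambda/n\,\|\,\hat p)\le\mathbb E\sum_xd(\bar\lambda_x,g_{N_x}).$$

By symmetry, $\bar\lambda_x=\mathbb E[S_\mu\mid N]/\Phi_\mu$ when $N_x=\mu$. By Jensen's inequality and Lemma 3, counts below $\mu_0$ contribute $O(L^{10})$. Here and below, exceptional events contribute $O(1)$: their probability is at most $n^{-9}$, and the sums involved are $O(n^3)$.

For $N_x=\mu\ge\mu_0$, we have $g_\mu\ge\nu/2$, so
$$d(\bar\lambda_x,g_\mu)\le\frac{4(\bar\lambda_x-\theta_\mu)^2}\nu+\frac{4(\theta_\mu-g_\mu)^2}\nu.$$
Every active block has a near symbol, so $\sqrt a$ is within $L+1$ of one of the $B$ values $\lfloor\sqrt{\lambda_x}\rfloor$. Successive values of $\sqrt a$ differ by at least a constant times $L^{-2}$. Hence there are $O(L^3B)$ active blocks, and by Lemma 5 the second terms contribute $O(L^{13}B)$.

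For the first terms, let $z_x=(\Lambda_x-\theta_{N_x})/\sqrt{N_x+1}$ if $N_x$ is active and $x$ is near its block, and let $z_x=0$ otherwise. Then $|z_x|\le3L$. Put $y_x=\mathbb E[z_x\mid N]$. On $\mathcal E$, this truncation affects no symbol with $N_x\ge\mu_0$. By Jensen's inequality, the first terms contribute $O(\mathbb E\sum_xy_x^2+1)$. It suffices to prove
$$\mathbb E\sum_xy_x^2\lesssim L^3B.\tag{8}$$

**Step 2: auxiliary observations.** Given $(\sigma,N)$, draw independent $N_x'\sim\mathrm{Poi}(\Lambda_x)$. Let $\zeta_x$ be $(N'_x-\theta_{N_x})/\sqrt{N_x+1}$ clipped to $[-4L,4L]$. Call $x$ *heavy* if $\Lambda_x\ge1$. There are $\kappa\le n$ heavy symbols, and we may assume $\kappa\ge1$, since otherwise $y=0$. Set
$$\Xi=\frac1{16L^2}\sum_{x\text{ heavy}}\Big(y_x\zeta_x-\frac{y_x^2}2\Big).$$

On $\mathcal E$, every $x$ with $y_x\ne0$ is near its block, and hence heavy. For such $x$, clipping requires $|N_x'-\Lambda_x|>L\sqrt{N_x+1}$, which has negligible probability. So $\mathbb E[\zeta_x\mid\sigma,N]-z_x$ is negligible. Since $\mathbb E[y_xz_x]=\mathbb Ey_x^2$,
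$$16L^2\,\mathbb E\Xi\ge\frac12\mathbb E\sum_xy_x^2-O(1).\tag{9}$$

**Step 3: change of measure.** Extend the functions $y_x(N)$ by zero to count vectors whose total is not $n$. Let $P$ be the joint law of the heavy set and $(N,N')$ under Poisson sampling. Define $Q$ in the same way, except that the rates at heavy positions are drawn with replacement from the heavy rates.

Under $Q$, condition on the heavy set and on $N$. The variables $\zeta_x$ at heavy positions are then independent, and position $x$ has heavy rate $\lambda_j$ with probability proportional to $q_{j,N_x}$. If $N_x$ is active, then $\zeta_x$ has negligible mean, by Lemma 2 and the definition of $\theta$. If $N_x$ is not active, then $y_x=0$. Hoeffding's lemma now gives $\mathbb E_Qe^\Xi\le2$.

By Jensen's inequality, the conditioning bound of Appendix A, and Cauchy–Schwarz,
$$e^{\mathbb E\Xi/2}\le e\sqrt n\;\mathbb E_Pe^{\Xi/2}\le e\sqrt{2n\big(1+\chi^2(P\|Q)\big)}.\tag{10}$$

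The heavy set and the observations outside it have the same law under $P$ and $Q$. Given these, Lemma 8 applies with $P_j=\mathrm{Poi}(\lambda_j)^{\otimes2}$, where $j$ ranges over the heavy rates. The law of such a pair given its sum does not depend on $\lambda_j$, so
$$\sum_y\max_jP_j(y)=\sum_{i\ge0}\max_j\Pr(\mathrm{Poi}(2\lambda_j)=i).$$
By (2), the rates with $\lfloor\sqrt{\lambda_j}\rfloor=b$ contribute at most
$$\sum_{i\ge0}(i+1)^{-1/2}\exp\Big(-\big(|\sqrt i-\sqrt2\,b|-\sqrt2\big)_+^2\Big)=O(1),$$
because each unit interval of $\sqrt i$ contributes $O(1)$ to $\sum(i+1)^{-1/2}$. Hence $\log(1+\chi^2(P\|Q))\lesssim LB$. Then (10) gives $\mathbb E\Xi\lesssim LB$, and (9) gives (8). ∎

## Appendix E. Proof of Theorem 3

**Part (a).** Draw $p$ uniformly from $\Delta_k$. The count vector is then uniform over the nonnegative integer vectors with sum $n$. So $\Pr(N_1=N_2)\le\Pr(N_1=0)\le(k-1)/n$. Counting zeros and equal pairs gives $\mathbb E[k-D_\Phi]\le k^3/(2n)\le k/2$. Thus $D_\Phi\ge k/4$ with probability at least $1/3$.

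Fix such a sample. We may assume that all $\hat q_x>0$, since otherwise the loss is almost surely infinite. Under the posterior, $p_x=G_x/G$, where the $G_x$ are independent Gamma variables with shapes $\alpha_x=N_x+1$, and $G=\sum_xG_x$. For each $\mu\ge0$ with $\Phi_\mu>0$, the sum $G^{(\mu)}=\sum_{x:N_x=\mu}G_x$ has shape $\beta_\mu=(\mu+1)\Phi_\mu$. These shapes satisfy $\sum_\mu1/\beta_\mu\le1+\log k$.

Let $u_x=\log\frac{\alpha_x}{(n+k)\hat q_x}$. Direct substitution gives
$$G\,\tilde\ell_{X^n}(p,\hat q)=Y_1+Y_2-d(G,n+k),\qquad Y_1=\sum_\mu d(G^{(\mu)},\beta_\mu),\quad Y_2=\sum_xu_xG_x.\tag{11}$$

We need three facts about a Gamma variable $X$ of integer shape $\beta\ge1$.

- Standard bounds on the digamma function $\psi$ give $\mathbb Ed(X,\beta)=\beta(\psi(\beta+1)-\log\beta)\in[\frac12-\frac1{12\beta},\frac12]$.
- Integration by parts gives $\operatorname{Cov}(d(X,\beta),X)=\mathbb E[X\log(X/\beta)]=\mathbb Ed(X,\beta)$.
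- Each moment of $d(X,\beta)\le(X-\beta)^2/\beta$ is bounded uniformly in $\beta$. The variance is positive for each $\beta$ and tends to $1/2$ by the central limit theorem, so it is bounded below.

Now $\mathbb EY_2\ge0$, since it is $n+k$ times a KL divergence. Hence $\mathbb E[Y_1+Y_2]\ge D_\Phi/2-O(\log k)$.

Let $s_i^2=\operatorname{Var}Y_i$, so that $s_1^2\asymp k$. Independence and the bounded kurtosis of the summands give $\|Y_i-\mathbb EY_i\|_4\lesssim s_i$. Let $\bar u_\mu$ be the average of $u_x$ over the symbols of multiplicity $\mu$. Conditioning on the sums $G^{(\mu)}$ and using Cauchy–Schwarz,
$$|\operatorname{Cov}(Y_1,Y_2)|\le\frac12\sum_\mu|\bar u_\mu|\le\frac12\Big(\sum_\mu\beta_\mu\bar u_\mu^2\Big)^{1/2}\sqrt{1+\log k}\le\frac{s_1s_2}2$$
for $k\ge k_0$. The last step uses $\sum_\mu\beta_\mu\bar u_\mu^2\le s_2^2$.

So the centered sum $Y=Y_1+Y_2-\mathbb E[Y_1+Y_2]$ has $\|Y\|_2^2\ge(s_1^2+s_2^2)/2\gtrsim k$ and $\|Y\|_4\lesssim\|Y\|_2$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\gtrsim\|Y\|_2$. By the Paley–Zygmund inequality, $\Pr(Y\ge c_1\sqrt k)\ge c_1$ for an absolute $c_1>0$.

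By Chebyshev's inequality, $|G-n|\lesssim\sqrt n$, and hence $d(G,n+k)\lesssim1$, with probability at least $1-c_1/2$. When both events hold, (11) gives
$$n\tilde\ell_{X^n}(p,\hat q)\ge\big(1-O(n^{-1/2})\big)\Big(\frac{D_\Phi}2+c_1\sqrt k-O(\log k)\Big)\ge\frac{D_\Phi}2+\frac{c_1}2\sqrt{D_\Phi}.$$
The last step uses $D_\Phi\le k\le\sqrt n$ and $k\ge k_0$. The claimed event thus has probability at least $c_1/6$ under the prior, and therefore under some fixed $p$.

**Part (b).** We use well-separated probabilities, in the spirit of the lower bound of Orlitsky and Suresh (2015). For $\omega\in\{0,1\}^J$, set
$$np^\omega_{j+1}=(jL+\omega_j)^2\le4J^2L^2\qquad(1\le j\le J).$$
Give the remaining mass, which is at least $1/2$, to symbol $1$.

The values $\sqrt{np_x^\omega}$ are at least $L-1$ apart, so $B_n(p^\omega)=J+1$. By Chernoff bounds, the counts have the same order as the probabilities, except with negligible probability. A multiset genie that assigns probabilities by rank has zero loss when the orders agree, and loss at most $L$ otherwise. Its risk is negligible.

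For any estimator,
$$D(p^\omega\|\hat q)\ge\frac1n\sum_{j=1}^J\big(jL+\omega_j-\sqrt{n\hat q_{j+1}}\big)^2.$$
If $\omega$ and $\omega'$ differ in one coordinate, then $\sum_x(\sqrt{p^\omega_x}-\sqrt{p^{\omega'}_x})^2\le2/n$. The two sample laws then have Hellinger affinity at least $(1-1/n)^n\ge1/4$, so every test between them errs with constant probability. Averaging over $\omega$, as in Assouad's method, each of the $J$ squares has expectation at least a constant. Hence $\dot r_n(p^\omega,\hat q)\gtrsim J/n$ for some $\omega$. ∎
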